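# On Information Theoretic Fairness With Gaussian Data and an Unknown Linear Task: An Entropy Power Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent turns data $X$ into a representation $Y$ that should be informative about a task $T$, have rate $I(X;Y)\le r$, and be nearly independent of a latent sensitive attribute $S$. We study this trade-off, without local approximation, for standard Gaussian data and a scalar linear task whose coefficients the agent does not know. The attribute is a noisy copy of $k$ protected coordinates, and the law of the coefficients is invariant under rotations of those coordinates.

For $k\ge3$ and perfect parity, a linear Gaussian design is optimal among all randomized nonlinear representations, at every rate. If the task noise dominates the attribute noise, the same holds for every budget on $I(S;Y)$. In that case, the point-wise constraint $\chi^2(P_{S|y};P_S)\le\epsilon^2$ allows a gain of at most $\frac1k\log(1+\epsilon^2)$ nats over the best perfectly fair linear design.

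Three is the exact threshold. With Gaussian coefficients and no noise, a nonlinear design is strictly better at high rates when $k=2$. When $k=1$, the optimal utility grows like $\log r$, while that of perfectly fair linear designs stays bounded.

The main tool is a sharp entropy power inequality for arbitrarily dependent summands with finite second moments: $N(AS+U|A)\ge N(S)+N(U|S)$, where $A$ is an independent uniformly random projection from $\mathbb R^k$ to $\mathbb R^m$ and $k\ge m+2$.

## I. Introduction

Consider an agent that holds a feature vector $X$, such as an embedding of a job application, and publishes a representation $Y$ of it. A user later relies on $Y$ to learn about a quantity $T$. The representation must be compressed and must say little about a sensitive attribute $S$. The agent observes neither $S$ nor $T$.

Zamani, Özgür and Skoglund [1] posed this problem with a point-wise $\chi^2$ parity constraint, together with a companion problem that bounds $I(S;Y)$. For finite alphabets, an invertible $P_{S|X}$ and small leakage, they approximated the point-wise problem by a quadratic one and derived a design from a singular vector. This raises the question of when a simple linear-algebraic design is exactly optimal, beyond the local regime.

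We answer this question for Gaussian data and a task $T=\theta^\top X+\text{noise}$, where the agent knows only the law of $\theta$ and that law is isotropic on the protected coordinates. The natural design deletes or blurs the protected coordinates and compresses the others linearly. It is not clear that this is best, because the agent can mix protected and unprotected coordinates nonlinearly while keeping $Y$ exactly independent of $S$. We show that such mixing can help with one or two protected coordinates. Under the conditions listed in the contributions below, it cannot help with three or more.

**Prior works on fairness mechanism design:** Fair representations were introduced in [2], and their use for tasks unknown at design time is emphasized in [3]. Upper and lower bounds for an agent with access to $S$ and $T$ are given in [4]. Linear concept erasure [5] is optimal among affine maps under a quadratic distortion, and nonlinear erasers have also been proposed [6].

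**Prior works on privacy mechanism design:** For finite alphabets and an inactive rate constraint, perfect privacy leads to a linear program [7], [8]. An active rate constraint is treated numerically in [9]. Without a parity constraint, Gaussian representations are optimal for one Gaussian task [10] and for several [11]. Parity instead requires the posterior to remain spread out along $S$, which those results do not cover.

**Prior works on entropy inequalities:** Earlier entropy power inequalities for dependent summands, such as [12], restrict the dependence. We allow any dependence and average over a projection. Our first step is the collision estimate of Kaufman [13], whose information-theoretic counterpart is the aligned image set method of Davoodi and Jafar [14]. That method gives bounds up to lower-order terms at high signal-to-noise ratio, whereas we need an inequality with no loss.

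We combine the collision estimate with symmetrization in the style of Talenti [15]. Symmetrization of plane transforms, which corresponds to $U=0$, was studied by Baernstein and Loss [16]. Our second step uses Talagrand's inequality [17] and is close in spirit to the transport arguments in [18], [19]. The result for $k=1$ adapts the Kakeya estimate of Córdoba [20] and the Besicovitch construction of Keich [21].

**Contributions:**

- Theorem 1 proves $N(AS+U|A)\ge N(S)+N(U|S)$ for $k\ge m+2$. Proposition 1 shows that this dimension condition is necessary.
- Theorem 2 gives the exact utility–fairness–compression trade-off for the model of Section II with $k\ge3$. Positive leakage budgets require the noise condition (2).
- Corollary 1 shows, under the same conditions, that jointly processing independent records does not help. It also determines the point-wise trade-off to within $\frac1k\log(1+\epsilon^2)$.
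- Theorem 3 shows that linear designs are suboptimal for $k\le2$ with Gaussian coefficients and no noise, and finds the high-rate growth for $k=1$.
- Corollary 2 gives the exact capacity of a dirty paper channel with at least three isotropically faded Gaussian interferers.

## II. System Model and Problem Formulation

Let $X=(X_p,X_f)\in\mathbb R^k\times\mathbb R^\ell$, with $k,\ell\ge1$, be standard Gaussian. We call $X_p$ the protected part and $X_f$ the free part. Let
$$S=X_p+\sigma_SZ_S,\qquad T=\theta_p^\top X_p+\theta_f^\top X_f+\sigma_TZ_T. \tag{1}$$
Here $\sigma_S,\sigma_T\ge0$, the noises are standard Gaussian, and $X$, $\theta=(\theta_p,\theta_f)$, $Z_S$ and $Z_T$ are independent. Throughout, we assume:

- $(O\theta_p,\theta_f)$ has the same law as $\theta$ for every orthogonal $k\times k$ matrix $O$;
- $\mathbb E|\theta|^2<\infty$ and $\mathbb E\big|\log(|\theta_p|^2+\sigma_T^2)\big|<\infty$.

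No symmetry is required of $\theta_f$, which may even be deterministic. Some results also need
$$\sigma_S|\theta_p|\le\sigma_T\quad\text{almost surely}, \tag{2}$$
which always holds if $\sigma_S=0$.

A representation is the output of an arbitrary channel $P_{Y|X}$, so $(S,\theta,T)-X-Y$ is a Markov chain. Its utility is $I(T;Y|\theta)=I(\theta,T;Y)$. For $0\le r<\infty$ define
$$g^r_{\epsilon,\chi^2}=\sup\{I(T;Y|\theta):\ I(X;Y)\le r,\ \chi^2(P_{S|y};P_S)\le\epsilon^2\ \ \forall y\},$$
$$g^r_\delta=\sup\{I(T;Y|\theta):\ I(X;Y)\le r,\ I(S;Y)\le\delta\}.$$
These are the two problems of [1] with task variable $(\theta,T)$. Logarithms are natural. Since $D\le\log(1+\chi^2)$, the point-wise constraint implies $I(S;Y)\le\log(1+\epsilon^2)$.

For $0<v\le1$ and $0\prec K\preceq I_\ell$, put $\Sigma=\operatorname{diag}(vI_k,K)$. The *linear design* is
$$Y=(I-\Sigma)^{1/2}X+\Sigma^{1/2}Z, \tag{3}$$
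with $Z$ an independent standard Gaussian vector. It satisfies $\operatorname{Cov}(X|Y)=\Sigma$, so its utility, leakage and rate are
$$F=\frac12\mathbb E\log\frac{|\theta|^2+\sigma_T^2}{\theta^\top\Sigma\theta+\sigma_T^2},\qquad L=\frac k2\log\frac{1+\sigma_S^2}{v+\sigma_S^2},\qquad R=-\frac12\log\det\Sigma.$$
Let
$$G(r,\delta)=\max_{v,K}\{F:\ L\le\delta,\ R\le r\}. \tag{4}$$

**Remark 1.** For bounded $\psi$ we have $\mathbb E[\psi(Y)e^{it^\top S}]=e^{-\sigma_S^2|t|^2/2}\,\mathbb E[\psi(Y)e^{it^\top X_p}]$. Hence $Y$ is independent of $S$ exactly when it is independent of $X_p$. Under perfect parity we may therefore take $\sigma_S=0$. It also follows that $G(r,0)$ is the best utility of a perfectly fair $Y$ of rate at most $r$ that is jointly Gaussian with $X$.

We write $\gamma$ for the standard Gaussian measure and $\Phi$ for its one-dimensional distribution function. For $W\in\mathbb R^m$ with finite second moment, the entropy power is
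$$N(W|V)=\frac1{2\pi e}e^{2h(W|V)/m},$$
with $h=-\infty$ when there is no density. We use the following known facts.

- **(a) Entropy power inequality [22].** If $W,W'$ are independent, then $N(W+W')\ge N(W)+N(W')$.
- **(b) Han's inequality [22].** For $W\in\mathbb R^k$, the average entropy of the $m$-element subsets of coordinates is at least $\frac mkh(W)$.
- **(c) Talagrand's inequality [17].** If real variables $Z\sim\gamma$ and $W$ are nondecreasing functions of a common real variable, then $\mathbb E(Z-W)^2\le2D(P_W\|\gamma)$.
- **(d) Geometric Brascamp–Lieb inequality [23].** If a measure $\pi$ on unit vectors of $\mathbb R^\ell$ satisfies $\int uu^\top d\pi=\lambda I$, then $\int\log N(u^\top W)\,d\pi\ge\lambda\ell\log N(W)$. The case of finitely supported $\pi$ implies the general one by Carathéodory's theorem.
- **(e) Rearrangement [24].** For nonnegative functions vanishing at infinity, symmetric decreasing rearrangement satisfies $\int\phi f\le\int\phi^*f^*$ and $\|\nabla\phi^*\|_2\le\|\nabla\phi\|_2$.

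Finally, $\log(e^x+e^y)$ is convex. So an inequality of the form $N\ge N'+N''$ that holds given each value of $V$ also holds for entropy powers conditioned on $V$. We use this without further comment.

## III. Main Results

We first prove the entropy power inequality. We then apply it to the fairness problem, and finally show that the dimension conditions cannot be relaxed.

### A. An entropy power inequality for dependent summands

In this subsection, $(S,U)\in\mathbb R^k\times\mathbb R^m$ has an arbitrary joint law with finite second moments. The matrix $A$ consists of the first $m$ rows of a Haar orthogonal $k\times k$ matrix and is independent of $(S,U)$.

**Lemma 1.** *If $k\ge m+2$, then $h(AS+U|A)\ge\frac mkh(S)$.*

*Proof.* In Steps 1–4, assume that $k=m+2$ and that $S$ has a bounded density $f$ with bounded support.

*Step 1: collisions.* Since $k=m+2$, for $x\ne0$ the vector $Ax$ is uniform on the ball of radius $|x|$ in $\mathbb R^m$ (Archimedes' theorem). Its density on that ball is
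$$\kappa(x)=\frac1{\omega_m|x|^m},$$
where $\omega_m$ is the volume of the unit ball. This is the Newtonian kernel of $\mathbb R^{m+2}$, that is, $-\Delta\kappa=c\,\delta_0$ for a constant $c>0$. Put $\mathcal E(g)=\iint\kappa(s-s')g(s)g(s')\,ds\,ds'$.

For $0\le g\le f$, let $\mu$ be the law of $(S,U)$ weighted by $g(S)/f(S)$. Let $\mu_A$ be its image under $(s,u)\mapsto As+u$. If $\varphi_\eta$ is the density of $\mathcal N(0,\eta I_m)$, then
$$\mathbb E\|\mu_A*\varphi_\eta\|_2^2=\iint\mathbb E\,\varphi_{2\eta}\big(A(s-s')+u-u'\big)\,d\mu\,d\mu\le\mathcal E(g),$$
because the density of $A(s-s')$ is at most $\kappa(s-s')$. Let $\eta\downarrow0$. By Plancherel's theorem and monotone convergence, $\mu_A$ almost surely has a density $q_A$, and
$$\mathbb E\|q_A\|_2^2\le\mathcal E(g). \tag{5}$$
If $U=0$, the inner expectation tends to $\kappa(s-s')$, so (5) is an equality.

Taking $g=f$ shows that $AS+U$ has a density $p_A$ given $A$. For $t>0$ define
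$$H_t(p)=\begin{cases}p^2/2,&p\le t,\\ tp-t^2/2,&p\ge t.\end{cases}$$
For $0\le q\le p$ we have $H_t(p)\le q^2/2+t(p-q)$. Since $q_A\le p_A$, (5) gives
$$\mathbb E\int H_t(p_A)\le\frac12\mathcal E(g)+t\int(f-g)\qquad\text{for all }0\le g\le f. \tag{6}$$

*Step 2: symmetrization.* The right side of (6) is convex and continuous on the weakly compact set $\{0\le g\le f\}\subset L^2$, so it has a minimizer $g$. Let $\phi=\kappa*g$, so that $\|\nabla\phi\|_2^2=c\,\mathcal E(g)$. First-order optimality gives $g=f$ on $\{\phi<t\}$ and $g=0$ on $\{\phi>t\}$. The minimum therefore equals
$$\int\min(\phi,t)f-\frac1{2c}\|\nabla\phi\|_2^2.$$
By (e), this is at most
$$\int\min(\phi^*,t)f^*-\frac1{2c}\|\nabla\phi^*\|_2^2.$$
For any $0\le g_0\le f^*$ we have $\min(\phi^*,t)f^*\le\phi^*g_0+t(f^*-g_0)$. Moreover,
$$\int\phi^*g_0=\frac1c\int\nabla\phi^*\cdot\nabla(\kappa*g_0)\le\frac1{2c}\|\nabla\phi^*\|_2^2+\frac12\mathcal E(g_0).$$
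Hence
$$\mathbb E\int H_t(p_A)\le\frac12\mathcal E(g_0)+t\int(f^*-g_0). \tag{7}$$

*Step 3: the radial case.* Write radial functions as functions of the radius. Every $m$-dimensional projection of $f^*$ has density
$$p_0(y)=2\pi\int_{|y|}^\infty f^*(\rho)\rho\,d\rho.$$
This is continuous, radially nonincreasing and compactly supported. Choose $\rho_t$ with $p_0(\rho_t)=\min(t,p_0(0))$, and take $g_0=f^*\mathbf 1\{|s|>\rho_t\}$. By the same formula, every projection of $g_0$ equals $\min(p_0,t)$. The equality case of (5) gives $\mathcal E(g_0)=\int\min(p_0,t)^2$, so (7) becomes
$$\mathbb E\int H_t(p_A)\le\int H_t(p_0)\qquad\text{for all }t>0. \tag{8}$$

*Step 4: entropy.* For $\eta>0$ let
$$\Psi_\eta(p)=p\log\eta+\int_\eta^\infty H_t(p)\frac{dt}{t^2}=\begin{cases}p\log p+\eta/2,&p\ge\eta,\\ p\log\eta+p^2/(2\eta),&p\le\eta.\end{cases}$$
Then $0\le\Psi_\eta(p)-p\log p\le\eta\,\mathbf 1\{p>0\}$. Both $p_A$ and $p_0$ integrate to one, so (8) yields
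$$\mathbb E\int p_A\log p_A\le\mathbb E\int\Psi_\eta(p_A)\le\int\Psi_\eta(p_0)\le\int p_0\log p_0+\eta\operatorname{vol}(\operatorname{supp}p_0).$$
Letting $\eta\downarrow0$ and using (b), we get
$$h(AS+U|A)\ge h(p_0)\ge\tfrac mkh(f^*)=\tfrac mkh(S).$$

*Step 5: the general case.* Still let $k=m+2$. We may assume $h(S)$ is finite, so that $\mathbb E|\log f(S)|<\infty$. The integer pair $J=(\lceil|S|\rceil,\lceil\log^+f(S)\rceil)$ has finite mean and hence finite entropy. Let $J_M=J$ if a component of $J$ exceeds $M$, and $J_M=0$ otherwise. Then $H(J_M)\to0$ as $M\to\infty$. Given $J_M$, the density of $S$ is bounded and has bounded support. Thus
$$h(AS+U|A)\ge h(AS+U|A,J_M)\ge\tfrac mk\big(h(S)-H(J_M)\big),$$
and we let $M\to\infty$.

If $k>m+2$, write $A=A'A''$ with independent uniform projections of sizes $m\times(m+2)$ and $(m+2)\times k$. Conditioning on $A''$ gives
$$h(AS+U|A)\ge\tfrac m{m+2}h(A''S|A'')\ge\tfrac mkh(S).$$
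The last step is (b) applied to a random rotation of $S$. ∎

To recover the entropy that $U$ contributes, we separate from $U$ a part that is independent of $S$. Let $T$ be real with finite variance and $h(T|W)>-\infty$. Its *Gaussian quantile given $W$* is $Z=\Phi^{-1}(\mathsf F_{T|W}(T|W))$, where $\mathsf F$ denotes a distribution function. It is standard Gaussian and independent of $W$.

**Lemma 2.** *With this notation, $N(T)\ge N(T|W)+N(T|Z)$.*

*Proof.* Put $I=I(T;W)<\infty$ and $Z'=\Phi^{-1}(\mathsf F_T(T))$. The variable $Z'$ is standard Gaussian and determines $T$ almost surely. Hence $h(e^IZ'|W)=\frac12\log(2\pi e)$.

Given $W$, both $Z$ and $e^IZ'$ are nondecreasing functions of $T$. Apply (c) conditionally on $W$ and average. With $\varrho=\mathbb E[ZZ']$, this gives
$$1+e^{2I}-2e^I\varrho\le e^{2I}-1,$$
so $\varrho\ge e^{-I}$. Next, $h(Z|T)\le h(Z-\varrho Z')\le h(Z)+\frac12\log(1-\varrho^2)$. Therefore
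$$e^{-2I(T;Z)}\le1-\varrho^2\le1-e^{-2I(T;W)}.$$
Multiplying by $N(T)$ finishes the proof. ∎

**Theorem 1.** *Let $k\ge m+2$. For every joint law of $(S,U)\in\mathbb R^k\times\mathbb R^m$ with finite second moments, and an independent uniform projection $A$,*
$$N(AS+U\,|\,A)\ \ge\ N(S)+N(U|S). \tag{9}$$
*Equality holds when $S$ and $U$ are independent isotropic Gaussians.*

*Proof.* If $N(U|S)=0$, this is Lemma 1. Otherwise, let $Z_j$ be the Gaussian quantile of $U_j$ given $(S,U^{j-1})$. Since $Z^{j-1}$ is a function of $(S,U^{j-1})$, the vector $Z=(Z_1,\dots,Z_m)$ is independent of $S$.

Put $T=AS+U$. The triples $(A,S,T^{j-1})$ and $(A,S,U^{j-1})$ determine each other, and given either one, $T_j$ is a translate of $U_j$. So $Z_j$ is also the Gaussian quantile of $T_j$ given $(A,S,T^{j-1})$. Apply Lemma 2 with $W=S$, conditionally on $(A,T^{j-1})$, and then condition the last term on the rest of $Z$:
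$$N(T_j|A,T^{j-1})\ge N(U_j|S,U^{j-1})+N(T_j|A,T^{j-1},Z).$$
The geometric mean is superadditive. Taking geometric means over $j$ and using the chain rule gives
$$N(T|A)\ge N(U|S)+N(T|A,Z).$$
The matrix $A$ is independent of $(S,U,Z)$. Lemma 1, applied given $Z$, gives $N(T|A,Z)\ge N(S|Z)=N(S)$. The equality case is immediate. ∎

### B. The utility–fairness–compression trade-off

We return to the model of Section II. The next lemma handles the free coordinates. It is a Gaussian extremality statement of the same kind as in [11], and we prove the form we need.

**Lemma 3.** *Suppose $I(X_f;V)\le r'<\infty$, and write $n(b)=N(b^\top X_f|V)$ for fixed $b\in\mathbb R^\ell$. Let $(c,b)$ be random, with $c>0$, $\mathbb E|\log c|<\infty$ and $\mathbb E|b|^2<\infty$. Then some $0\prec K\preceq I$ with $-\frac12\log\det K\le r'$ satisfies*
$$\mathbb E\log(c+n(b))\ge\mathbb E\log(c+b^\top Kb).$$

*Proof.* If $r'=0$, take $K=I$. Otherwise the feasible set is compact and convex and has a strictly feasible point. Let $K$ minimize the right side over it. The first-order necessary conditions give $\lambda\ge0$ and $\Lambda\succeq0$ with
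$$\mathbb E\frac{bb^\top}{c+b^\top Kb}+\Lambda=\lambda K^{-1},\qquad\Lambda(I-K)=0,\qquad\lambda(2r'+\log\det K)=0.$$
Put
$$W=K^{-1/2}X_f,\qquad u_b=\frac{K^{1/2}b}{|K^{1/2}b|},\qquad\beta=\frac{b^\top Kb}{c+b^\top Kb}.$$
Terms with $b=0$ have $\beta=0$ and are omitted. Write $\Lambda=\sum_i\lambda_iw_iw_i^\top$, where $\lambda_i>0$ and the unit vectors $w_i$ satisfy $Kw_i=w_i$. Conjugating the first condition by $K^{1/2}$ gives
$$\mathbb E[\beta u_bu_b^\top]+\sum_i\lambda_iw_iw_i^\top=\lambda I.$$
By (d), applied given $V$,
$$\mathbb E\Big[\beta\log\frac{n(b)}{b^\top Kb}\Big]+\sum_i\lambda_i\log n(w_i)\ \ge\ \lambda\big(-2I(X_f;V)-\log\det K\big)\ \ge\ 0.$$
Since $n(w_i)\le1$, the first expectation is nonnegative. Concavity of the logarithm gives
$$\log\frac{c+n(b)}{c+b^\top Kb}\ge\beta\log\frac{n(b)}{b^\top Kb},$$
and taking expectations completes the proof. ∎

**Theorem 2.** *In the model of Section II, let $k\ge3$, $0\le r<\infty$ and $\delta\ge0$. Assume that $\delta=0$ or that (2) holds. Then*
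$$g^r_\delta=G(r,\delta).$$
*In particular, a linear design (3) is optimal among all representations.*

*Proof.* The design (3) attains $G(r,\delta)$. For the converse, Remark 1 lets us assume (2) in both cases. Let $Y$ be feasible, and define
$$v=N(S|Y)-\sigma_S^2\le1.$$
By (a), $v\ge N(X_p|Y)=e^{-2I(X_p;Y)/k}>0$. For this $v$, the leakage of the linear design is $L=I(S;Y)\le\delta$. With $V=(S,Y)$,
$$I(X_f;V)\le I(X_f;X_p,Y)=I(X;Y)-I(X_p;Y)\le r+\tfrac k2\log v=:r'. \tag{10}$$

By rotation invariance, we can write $\theta_p=\rho a$, where $\rho=|\theta_p|$ and $a$ is a uniform unit vector independent of $(\rho,\theta_f)$. Fix $(\rho,\theta_f)$ and set
$$U=\theta_f^\top X_f+\sqrt{\sigma_T^2-\rho^2\sigma_S^2}\;Z_T.$$
Given $(X,Y,\theta)$, the variables $T$ and $\rho\,a^\top S+U$ have the same law. Also, $a$ is independent of $(S,U,Y)$. Apply Theorem 1 with $m=1$ conditionally on $Y$, and then apply (a):
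$$N(T|a,Y)\ \ge\ \rho^2(v+\sigma_S^2)+N(U|V)\ \ge\ v\rho^2+\sigma_T^2+N(\theta_f^\top X_f|V).$$

Take logarithms and average over $(\rho,\theta_f)$. Lemma 3, with $c=v\rho^2+\sigma_T^2$ and $b=\theta_f$, provides $0\prec K\preceq I$ such that
$$h(T|\theta,Y)\ge\tfrac12\mathbb E\log\big(2\pi e\,(v\rho^2+\theta_f^\top K\theta_f+\sigma_T^2)\big).$$
By (10), the pair $(v,K)$ has $R\le r$. It is therefore feasible in (4), and $I(T;Y|\theta)\le F\le G(r,\delta)$. ∎

**Corollary 1.** *Let $k\ge3$, and take $n$ independent copies of $(S,X,\theta,T)$. Let $Y$ be generated from $X^n$, with $I(X^n;Y)\le nr$.*

1. *If $I(S^n;Y)\le n\delta$, and either $\delta=0$ or (2) holds, then $I(T^n;Y|\theta^n)\le nG(r,\delta)$.*
2. *If (2) holds and $\chi^2(P_{S^n|y};P_{S^n})\le\epsilon^2$ for all $y$, then $I(T^n;Y|\theta^n)\le nG(r,0)+\frac1k\log(1+\epsilon^2)$.*

*In particular, under (2),*
$$G(r,0)\le g^r_{\epsilon,\chi^2}\le G(r,0)+\tfrac1k\log(1+\epsilon^2). \tag{11}$$

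*Proof.* As before, we may assume (2). We use two properties of linear designs.

- **(i)** Raising $v$ so that $L$ falls by $x$ lowers $R$ by at least $x$ and lowers $F$ by at most $x/k$. Indeed, for $v'\ge v$ and $q\ge0$, condition (2) gives
$$\frac{v'}v\ge\frac{v'+\sigma_S^2}{v+\sigma_S^2}\ge\frac{v'|\theta_p|^2+q+\sigma_T^2}{v|\theta_p|^2+q+\sigma_T^2}.$$
- **(ii)** Raising $\Sigma$ to $\Sigma'\succeq\Sigma$ lowers $F$ by no more than it lowers $R$, because $\Sigma'\preceq(\det\Sigma'/\det\Sigma)\,\Sigma$.

Property (i) gives $G(r,\delta)\le G(r,0)+\delta/k$, so part 2 follows from part 1.

Next, for $\Delta\ge0$, start from an optimizer for $(r+\Delta,\delta+\Delta)$. Raise $v$ until $L\le\delta$, which lowers $L$ by some $x\le\Delta$. Then move $\Sigma$ toward $I$ until $R\le r$, which lowers $R$ by at most a further $\Delta-x$. By (i) and (ii),
$$G(r+\Delta,\delta+\Delta)\le G(r,\delta)+\Delta. \tag{12}$$

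Let $\bar T_i=(\theta_i,T_i)$ and $V_i=(Y,\bar T^{i-1},S_{i+1}^n)$. Let $Q$ be an independent uniform index, and put $V=(Q,V_Q)$. Then $V$ is a representation of $X_Q$. By the Csiszár sum identity [25],
$$n\Delta:=\sum_iI(\bar T_i;S_{i+1}^n|Y,\bar T^{i-1})=\sum_iI(S_i;\bar T^{i-1}|Y,S_{i+1}^n).$$
Each term is at most $I(X_i;V_i)\le nr$, so $\Delta$ is finite. The chain rule gives
$$I(\bar T_Q;V)=\tfrac1nI(\bar T^n;Y)+\Delta,\qquad I(S_Q;V)=\tfrac1nI(S^n;Y)+\Delta.$$
Since $\bar T^{i-1}$ is generated from $X^{i-1}$ with independent randomness,
$$I(X^n;Y|S^n)=\sum_iI(X_i;Y,X^{i-1},S^{i-1},S_{i+1}^n|S_i)\ge nI(X_Q;V|S_Q).$$
Hence $I(X_Q;V)=I(S_Q;V)+I(X_Q;V|S_Q)\le r+\Delta$. Theorem 2 gives $I(\bar T_Q;V)\le G(r+\Delta,\delta+\Delta)$, and (12) proves part 1. ∎

Theorem 1 also applies to communication. Rini and Shamai [26] obtained approximate capacities for a scalar interference under fast fading, and asked when fading makes knowledge of the interference useless. For vector interference we obtain an exact statement.

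**Corollary 2.** *Consider the memoryless channel $T=U+\theta^\top S+Z$, with input $U$ of average power at most $P$ and noise $Z\sim\mathcal N(0,1)$. The state $S\sim\mathcal N(0,I_k)$ is known noncausally to the transmitter only. The fading $\theta$ is rotation invariant, has finite second moment, and is known to the receiver only. State, fading and noise are independent. If $k\ge3$, the capacity is*
$$\frac12\mathbb E\log\Big(1+\frac P{1+|\theta|^2}\Big).$$

*Proof.* A Gaussian codebook that ignores $S$ achieves this rate. The Gel'fand–Pinsker converse [25] bounds the capacity by the supremum of $I(V;T|\theta)-I(V;S)$, over $(V,U,S)$ independent of $(\theta,Z)$ with $\mathbb EU^2\le P$.

Write $\theta=\rho a$. For each $\rho$, Theorem 1 and $N(U+Z|S,V)\ge1$ give
$$N(T|a,V)\ge\rho^2N(S|V)+1\ge(\rho^2+1)e^{-2I(V;S)/k}.$$
Also, $\mathbb E[T^2|\rho]\le P+\rho^2+1$, because $a$ has mean zero. Hence $I(V;T|\theta)$ is at most the stated rate plus $I(V;S)/k$. ∎

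### C. Necessity of the dimension conditions

We first measure the effect of bending a Gaussian vector along a paraboloid.

**Lemma 4.** *Let $Z$ be standard Gaussian in $\mathbb R^m$. Suppose $(W_\tau-Z)/\tau\to u$ in $L^1$ as $\tau\downarrow0$, where $\mathbb E[u|Z]=(|Z|^2-m)b$ for a fixed $b\in\mathbb R^m$. Then*
$$\liminf_{\tau\downarrow0}\tau^{-2}D(P_{W_\tau}\|\gamma)\ge(m+2)|b|^2.$$

*Proof.* For smooth compactly supported $\psi$, the variational formula for relative entropy gives
$$D(P_{W_\tau}\|\gamma)\ge\tau\mathbb E\psi(W_\tau)-\log\mathbb Ee^{\tau\psi(Z)}=\tau^2\big(\mathbb E[u^\top\nabla\psi(Z)]-\tfrac12\operatorname{Var}\psi(Z)\big)+o(\tau^2).$$
Gaussian integration by parts gives $\mathbb E[u^\top\nabla\psi(Z)]=\mathbb E[\psi(Z)\zeta(Z)]$, where $\zeta(z)=(b^\top z)(|z|^2-m-2)$. This function has mean $0$ and variance $2(m+2)|b|^2$. Let $\psi\to\zeta$ in $L^2(\gamma)$. ∎

**Proposition 1.** *Lemma 1 and Theorem 1 fail for $k=m$ and for $k=m+1$.*

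*Proof.* Take $S\sim\mathcal N(0,I_k)$ and $U=\tau(|S|^2-k)e_1$. The law of $W_\tau=AS+U$ given $A$ does not depend on $A$, and $\mathbb E|W_\tau|^2=m+2k\tau^2$. Lemma 4 applies with $Z=AS$ and $b=e_1$. It gives
$$h(W_\tau|A)-\tfrac mkh(S)=k\tau^2-D(P_{W_\tau}\|\gamma)\le(k-m-2+o(1))\tau^2,$$
which is negative for small $\tau$. ∎

**Theorem 3.** *Let $\theta\sim\mathcal N(0,I_{k+\ell})$ and $\sigma_S=\sigma_T=0$. Then $G(r,0)$ is bounded in $r$, and:*

1. *If $k=2$, then $g_0^r>G(r,0)$ for all sufficiently large $r$.*
2. *If $k=1$, then $g^r_{\epsilon,\chi^2}=(1+o(1))\log r$ as $r\to\infty$, for every fixed $\epsilon\ge0$.*

*Proof.* Put $\nu=e^{-2r/\ell}$. For a uniform unit vector $u$ and feasible $K$, concavity gives $\mathbb E\log u^\top Ku\ge\frac1\ell\log\det K\ge\log\nu$. The map $x\mapsto\log(|\theta_p|^2+|\theta_f|^2e^x)$ is convex and increasing, so $K=\nu I$ is optimal in (4). Thus
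$$G(r,0)=\frac12\mathbb E\log\frac{|\theta|^2}{|\theta_p|^2+\nu|\theta_f|^2}\le\frac12\mathbb E\log\frac{|\theta|^2}{|\theta_p|^2}<\infty.$$

*A nonlinear fair design.* Let $Y_0=\sqrt{1-\nu}\,X_f+\sqrt\nu\,Z_0$, where $Z_0$ and a further vector $Y_0'$ are independent standard Gaussians in $\mathbb R^\ell$. For a measurable angle $\eta=\eta(X_p)$, release $Y=(Y_1,Y_2)$, where
$$Y_1=Y_0\cos\eta-Y_0'\sin\eta,\qquad Y_2=Y_0\sin\eta+Y_0'\cos\eta.$$
Let $Z'=\sqrt\nu\,X_f-\sqrt{1-\nu}\,Z_0$. Rotations preserve the Gaussian law, so $X_p,Y_1,Y_2,Z'$ are independent standard Gaussians. Hence $Y$ is perfectly fair, and $I(X;Y)=I(X_f;Y_0)=r$. Moreover,
$$T=\theta_p^\top X_p+\sqrt{1-\nu}\;\theta_f^\top(Y_1\cos\eta+Y_2\sin\eta)+\sqrt\nu\,\theta_f^\top Z'. \tag{13}$$

*Part 1.* Take $\eta=\tau(|X_p|^2-2)$. Put $c=|\theta_p|^2+\nu|\theta_f|^2$, $\alpha=|\theta_p|^2/c$ and
$$W_\tau=\big(T-\sqrt{1-\nu}\,\theta_f^\top Y_1\big)/\sqrt c.$$
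The gain over the linear design is
$$I(T;Y|\theta)-G(r,0)=\mathbb E\,D(P_{W_\tau|\theta,Y}\|\gamma)-\tfrac12(\mathbb EW_\tau^2-1).$$
Given $(\theta,Y)$, Lemma 4 applies with $Z=W_0$ and $b=\alpha\sqrt{(1-\nu)/c}\;\theta_f^\top Y_2$, since $\mathbb E[|X_p|^2-2\,|\,Z]=\alpha(Z^2-1)$. By independence,
$$\mathbb EW_\tau^2-1=(1-\nu)\,\mathbb E\frac{|\theta_f|^2}c\;\mathbb E[2-2\cos\eta]\le4\tau^2(1-\nu)\,\mathbb E\frac{|\theta_f|^2}c.$$
Let $\xi=|\theta_p|^2/|\theta_f|^2$. By Fatou's lemma, the lower limit of the gain divided by $\tau^2$ is at least
$$(1-\nu)\,\mathbb E\,\frac{3\xi^2/(\xi+\nu)^2-2}{\xi+\nu}.$$
The density of $\xi$ is $\frac\ell2(1+x)^{-\ell/2-1}$, so the event $\xi<5\nu$ contributes at least $-5\ell$ to this expectation. On the complementary event the integrand is nonnegative, and it tends to $1/\xi$ as $\nu\to0$. Since $\mathbb E[1/\xi]=\infty$, the expectation is positive for all small $\nu$. This proves part 1.

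*Part 2, lower bound.* Fix an integer $B\ge1$. For large $n$ take $\nu=2^{-8n}$, so that $r=4n\ell\log2$. Let $x_j$ be the $(2n+j)$-th binary digit of the fractional part of $x$, and set
$$t_j=B\Big(\frac{2j}n-1\Big),\qquad\eta(x)=-\sum_{j=1}^nt_jx_j2^{-2n-j}.$$
Then $|\eta|\le B2^{-2n}$.

Fix $(\theta,y)$ with $|\theta_p|<\frac B2|\theta_f^\top y_2|$. The constants below may depend on $(B,\theta,y)$. Put $b=\sqrt{1-\nu}\,\theta_f^\top y_2$ and $t=\theta_p/b$, so that $|t|\le B/2$ for large $n$. Let $p_B$ be the probability of the event $\{|X_p|<B,\ |Z'|\le B\}$. On this event, (13) gives
$$T=\sqrt{1-\nu}\,\theta_f^\top y_1+b\big(tX_p+\eta(X_p)\big)+O(2^{-4n}).$$
Choose $i$ with $t_i\le t<t_{i+1}$, and note that $i\le3n/4$. On a dyadic interval of length $2^{-2n-i}$, the function $tx+\eta(x)$ varies by at most
$$\sum_{j>i}\frac{2B(j-i)}n2^{-2n-j}+B2^{-3n}\le2^{-2n-i}\Big(\frac{4B}n+B2^{-n/4}\Big).$$
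There are $2B\,2^{2n+i}$ such intervals in $[-B,B)$. So, given $(\theta,y)$, the variable $T$ lies with probability at least $p_B$ in a set of Lebesgue measure $O(1/n)$.

Given $\theta$ alone, $T$ has a bounded density, so the same set has probability $O(1/n)$. By data processing,
$$D(P_{T|\theta,y}\|P_{T|\theta})\ge p_B\log n-O(1).$$
Fatou's lemma now gives
$$\liminf_{n\to\infty}\frac{I(T;Y|\theta)}{\log n}\ge p_B\,\mathbb P\big(|\theta_p|<\tfrac B2|\theta_f^\top Y_2|\big).$$
The right side tends to $1$ as $B\to\infty$. Since $g_0^r$ is nondecreasing in $r$, we get $g^r_{\epsilon,\chi^2}\ge g_0^r\ge(1-o(1))\log r$.

*Part 2, upper bound.* Let $Y$ be feasible. Put $V=(Y,\theta_f)$ and $U=\theta_f^\top X_f$. Then $T=\theta_pS+U$, with $\theta_p$ independent of $(S,U,V)$. By the point-wise constraint, the density $f_y$ of $S$ given $Y=y$ satisfies $\|f_y\|_2^2\le1+\epsilon^2$.

The rate constraint gives $h(U|S,V)\ge h(U|\theta_f)-r$, so $U$ has a conditional density $q(u|s,V)$. Let $J=\lceil\log^+q(U|S,V)\rceil$. The inequality $q\log(1/q)\le qu^2+e^{-u^2}$ bounds the negative part of $\log q$, and hence $\mathbb EJ\le r+O(1)$.

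Let $P_j$ be the sub-density of $T$ on $\{J\le j\}$ given $(\theta_p,V)$. Set $P_{-1}=0$ and $p=\lim_jP_j$. Convexity of $x\log x$ gives
$$p\log p\le\sum_{j\ge0}(P_j-P_{j-1})\big(1+\log(1+P_j)\big).$$
Therefore $-h(T|\theta,Y)\le1+\mathbb E\log(1+P_J(T))$.

On $\{J\le j\}$ we have $q\le e^j$, and the density of $\theta_p$ is at most $1$. So, for fixed $(s,u,V)$,
$$\mathbb E_{\theta_p}P_j(\theta_ps+u)\le\int f_y(s')\min\Big(e^j,\frac1{|s-s'|}\Big)ds'\le1+(2+2j)\mathcal Mf_y(s),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The last step holds because the kernel is at most $1$ outside $[-1,1]$, while its restriction to $[-1,1]$ is symmetric decreasing with integral $2+2j$. Jensen's inequality gives
$$-h(T|\theta,Y)\le1+\log(2+2\mathbb EJ)+\log\big(1+\mathbb E\,\mathcal Mf_Y(S)\big).$$
The operator $\mathcal M$ is bounded on $L^2$, so $\int f_y\,\mathcal Mf_y=O(1+\epsilon^2)$ uniformly in $y$. Since $h(T|\theta)$ is finite, $I(T;Y|\theta)\le\log r+O(1)$. ∎

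**Remark 2.** In the construction for $k=1$, each value of $Y$ selects a family of lines $t\mapsto tx+\eta(x)$, indexed by $x$. Parity requires every slope $x$ to occur with its prior weight. Utility is high when these lines have thin cross-sections. These are the two properties of a Besicovitch set.

## IV. Numerical Example

Let $k=3$, $\ell=1$, $\theta\sim\mathcal N(0,I_4)$ and $\sigma_S=\sigma_T=0$. The variable $u=\theta_f/|\theta|$ has density $\frac2\pi\sqrt{1-u^2}$. With $\nu=e^{-2r}$,
$$\frac{d}{dr}G(r,0)=\mathbb E\frac{\nu u^2}{1-(1-\nu)u^2}=\frac1{(1+e^r)^2}.$$
Integrating and applying Theorem 2 gives
$$g_0^r=\log\frac2{1+e^{-r}}-\frac12\tanh\frac r2.$$
Optimizing (4) over $v$ then gives the whole surface:
$$g^r_\delta=\frac{\delta'}3+g_0^{\,r-4\delta'/3},\qquad\delta'=\min\Big(\delta,\frac{3r}4\Big).$$
The table lists utilities in nats.

| $r$ | Perfect parity (exact) | Point-wise parity, $\epsilon=0.05$ (upper bound from (11)) | No parity constraint (exact) |
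|---|---|---|---|
| 0.5 | 0.0966 | 0.0975 | 0.125 |
| 1 | 0.1488 | 0.1497 | 0.25 |
| 2 | 0.1854 | 0.1863 | 0.5 |
| $\to\infty$ | 0.1931 | 0.1940 | $\to\infty$ |

Here no perfectly fair representation of finite rate conveys more than $\log2-\frac12$ nats about the task. If only one of the four coordinates is protected, Theorem 3 shows that the optimal perfectly fair utility is unbounded.

## V. Conclusion

For Gaussian data and scalar linear tasks that are isotropic on at least three protected coordinates, linear designs attain the exact utility–fairness–compression trade-off. This holds under perfect parity and, under condition (2), for every mutual information budget. The proof rests on inequality (9), which shows that a summand chosen without knowledge of a random projection cannot cancel the entropy of that projection when $k\ge m+2$. In lower dimensions, paraboloids and Besicovitch sets do achieve such cancellation.

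We have determined the point-wise trade-off at $\epsilon>0$ only to the accuracy in (11). The trade-off for vector-valued tasks, and for positive leakage without (2), is left open.
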